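# Max-Margin Models Are Harder to Train than Log-Linear Models in Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Known training algorithms reach accuracy ε in $O(\log(1/\varepsilon))$ passes for log-linear models, but need polynomially many passes in $1/\varepsilon$ for max-margin models. We prove that this gap is real for all algorithms with subquadratic memory. An algorithm in our model chooses examples adaptively, sees them in full, and computes without limit. Let $n$ be the number of examples, $d$ the dimension, ε the accuracy per example, and $a$ the largest squared feature norm divided by the regularization constant. For every fixed, sufficiently large ratio $a/\varepsilon$, we give arbitrarily large max-margin Markov network problems on which an algorithm with $o(d^2)$ bits of memory must visit $\Omega(n\sqrt{a/\varepsilon})$ examples. The label length depends on $a/\varepsilon$ only. If the visiting order is independent of the data, the bound holds for binary classification up to a logarithmic factor, and logistic regression needs $\Omega(n\sqrt a\log(1/\varepsilon))$ visits for large $a$ and small ε. These bounds match the rates of accelerated stochastic methods that store $O(d)$ real numbers. The proofs require $n$ to be very large relative to $a/\varepsilon$.

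**Keywords:** maximum-margin models, log-linear models, structured prediction, lower bounds, time-space tradeoffs

## 1. Introduction

Conditional random fields and max-margin Markov networks can use the same features and the same prediction rule. They differ in the loss that is minimized during training. On large data sets the cost of training is governed by how often the examples must be visited, so it matters whether one loss is intrinsically cheaper than the other.

Collins et al. (2008) analyzed both losses with a single online exponentiated gradient (EG) algorithm. The number of visits needed for dual accuracy ε grew as $\log(1/\varepsilon)$ for log-linear models and as $1/\varepsilon$ for max-margin models. They asked whether this reflects a true advantage of log-linear models, noting that general quadratic programming solvers can have a logarithmic rate but use more time and space. Acceleration has since improved $1/\varepsilon$ to $1/\sqrt\varepsilon$.

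Oracle lower bounds do not settle the question. They restrict an algorithm to gradients or proximal steps of an unknown function, whereas a training algorithm can read the feature vectors, and after one pass it has seen the whole problem. If it needs further passes, this is because it cannot store or process what it has seen. In this paper we restrict storage and leave computation free.

Write $a$ for the largest squared feature norm divided by the regularization constant. Our results are as follows:

- Max-margin training needs $\Omega(n\sqrt{a/\varepsilon})$ visits for every randomized algorithm with $o(d^2)$ bits of memory, however it selects examples. This matches the known upper bound up to a constant factor.

- Log-linear training is possible with $O(n(1+a)\log(2+a/\varepsilon))$ visits and a number of bits nearly linear in $d$. The two losses are therefore separated within one model of computation.

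- For data-independent visiting orders, including cyclic and uniformly random ones, the max-margin bound holds for binary classification up to a factor $\log(a/\varepsilon)$. For these orders, logistic regression needs $\Omega(n\sqrt a\log(1/\varepsilon))$ visits when $a\ge1000$ and $\varepsilon\le a^{-16}$. Some slowdown under weak regularization is thus unavoidable.

- All the lower bounds follow from one theorem about Gaussian matrices. After $P$ passes' worth of visits, the output of an algorithm as above has squared correlation at most about $P^L/L!$ with the $L$'th Krylov vector of the data.

In every lower bound, $a$ and ε are fixed first, and $n$ and $d$ are then taken large. The bounds therefore identify the best rates that hold independently of the dimension and the label set. They do not cover problems whose size is polynomial in $a/\varepsilon$.

Section 2 defines the problems and the model. Section 3 constructs the hard training sets, and Section 4 introduces their Krylov vectors. Section 5 states and proves the results. Section 6 covers related work, and Section 7 concludes.

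## 2. Learning Problems and the Model of Computation

We first define the two objectives, and then the algorithms to which our bounds apply.

### 2.1 The Primal Problems

We are given examples $(x_i,y_i)$ for $i=1,\ldots,n$, with labels in a finite set $\mathcal Y$, and features $\mathbf f(x,y)\in\mathbb R^d$. Put $\mathbf g_{i,y}=\mathbf f(x_i,y_i)-\mathbf f(x_i,y)$. Training minimizes

$$\mathcal L(\mathbf w)=\sum_{i=1}^n\ell_i(\mathbf w)+\frac C2\|\mathbf w\|^2 ,$$

where $\ell_i$ is either the max-margin loss or the log-linear loss:

$$\ell_i^{\rm MM}(\mathbf w)=\max_y\,[e_{i,y}-\mathbf w\cdot\mathbf g_{i,y}],\qquad \ell_i^{\rm LL}(\mathbf w)=\log\sum_y\exp(-\mathbf w\cdot\mathbf g_{i,y}).$$

The costs $e_{i,y}$ are arbitrary non-negative numbers with $e_{i,y_i}=0$. Following Collins et al. (2008), let $|A|_\infty=\max_{i,y}\|\mathbf g_{i,y}\|^2/C$. We use $a$ for an upper bound on $|A|_\infty$. By rescaling $\mathbf w$ and the features, we take $C=1$ throughout.

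We call $\mathbf w$ *ε-accurate* if $\mathcal L(\mathbf w)\le\min\mathcal L+\varepsilon n$. Unmarked norms are Euclidean for vectors and spectral for matrices. Logarithms are natural.

### 2.2 Algorithms with Bounded Memory

**Definition 2.1:** An algorithm with *$S$ bits and $T$ visits* has a state in $\{0,1\}^S$, initially zero. In each of $T$ steps it selects an index $i$ as a function of its state. It receives all of example $i$, including every $\mathbf g_{i,y}$ and $e_{i,y}$ exactly. It then moves to a new state, which is a function of the old state and that example. The output $\mathbf w$ is a function of the last state.

All these functions are arbitrary measurable maps. They may depend on the step, on the problem parameters, and on a free random string. The algorithm is *oblivious* if the selected indices do not depend on the state.

Any kind of inference on the current example is free in this model. Finite-precision implementations of batch EG, cyclic or randomized online EG, stochastic gradient descent and L-BFGS are all oblivious algorithms. Shrinking and adaptive sampling give non-oblivious ones. Some limit on $S$ is necessary, since an algorithm that can store the data needs only $n$ visits.

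## 3. The Hard Training Sets

Let $G$ be an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, and let $d=N$. With probability at least $1-e^{-N/2}$ we have $\|G\|\le3$ (Davidson and Szarek, 2001). For a divisor $r$ of $N$, split $G$ into $m=N/r$ *slabs* $G_1,\ldots,G_m$ of $r$ consecutive rows. Each example will depend on a single slab. Set $\lambda=\sqrt a/3$.

### 3.1 The Max-Margin Case

By a theorem of Kashin (1977), there is an absolute constant $c_0\in(0,1]$ such that, for every $r$, some vectors $\mathbf b_1,\ldots,\mathbf b_{2r}\in\mathbb R^r$ satisfy

$$c_0\|\mathbf z\|\le\sum_l|\mathbf b_l\cdot\mathbf z|\le\|\mathbf z\|\qquad\text{for all }\mathbf z\in\mathbb R^r. \tag{1}$$

Choose their signs so that $\mathbf b_l\cdot\mathbf 1\ge0$, and define

$$D=\Big\lfloor\sqrt{a/(18\varepsilon)}\Big\rfloor,\qquad \beta=\lambda D^{-3/2}r^{-1/2},\qquad \beta_l=\beta\,\mathbf b_l\cdot\mathbf 1 .$$

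The *structured training set* has $n=m$ examples. A label consists of $4r$ bits $(y_l,y'_l)_{l\le2r}$, and every correct label is all zeros. We set

$$\mathbf g_{i,y}=\lambda\sum_l\big(y_l-\tfrac12y'_l\big)G_i^T\mathbf b_l,\qquad e_{i,y}=\lambda\sum_l(y_l+y'_l)\beta_l .$$

This is a Markov network with no edges and a weighted Hamming cost, so inference is trivial. With $t_l=\mathbf b_l\cdot G_i\mathbf w$, the loss is

$$\ell_i^{\rm MM}(\mathbf w)=\lambda\sum_l\big[(\beta_l-t_l)_++(\beta_l+t_l/2)_+\big]. \tag{2}$$

By the upper bound in Eq. 1, a combination of the $\mathbf b_l$ with coefficients in $[-1,1]$ has norm at most 1. Hence $|A|_\infty\le a$ whenever $\|G\|\le3$.

For the *binary training set*, take $r=1$ and the single vector $\mathbf b_1=1$, which also satisfies Eq. 1. Treat the two terms of Eq. 2 as separate binary examples. The result is a support vector machine with $n=2N$ examples and a common margin $\lambda\beta$.

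### 3.2 The Log-Linear Case

Let $r=1$ and $\delta=\varepsilon^{1/4}$. Each row $G_i$ gives two binary examples, whose vectors $\mathbf g$ for the incorrect label are $\lambda G_i^T$ and $-(1-\delta)\lambda G_i^T$. We call this the *logistic training set*. Again $n=2N$, and $|A|_\infty\le a$ whenever $\|G\|\le3$.

## 4. Krylov Vectors and Their Decomposition

Starting from $\mathbf p_1=\mathbf 1/\sqrt N$ and $\mathbf q_0=\mathbf 0$, define

$$\mathbf q_k=G^T\mathbf p_k-\mathbf q_{k-1},\qquad \mathbf p_{k+1}=G\mathbf q_k-\mathbf p_k . \tag{3}$$

This is the bidiagonalization of Golub and Kahan (1965), with each coefficient replaced by its limit as $N\to\infty$. We will show that accurate solutions correlate with $\mathbf q_L$ for a large $L$, and that the outputs of fast algorithms do not.

For the second claim we split $\mathbf q_L$ according to the rows used in each multiplication. Partition the rows into $M$ groups of equal size, and let $E_\tau$ be the coordinate projection onto group τ. A *word* ω is a sequence of groups. Define

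$$\mathbf p_\tau=E_\tau\mathbf p_1,\quad \mathbf q_\tau=G^T\mathbf p_\tau,\quad \mathbf p_{\omega\tau}=E_\tau(G\mathbf q_\omega-\mathbf p_\omega),\quad \mathbf q_{\omega\tau}=G^T\mathbf p_{\omega\tau}-\tfrac1M\mathbf q_\omega . \tag{4}$$

Greek subscripts always denote words. Summing Eq. 4 over words gives Eq. 3, so $\mathbf q_k=\sum_{|\omega|=k}\mathbf q_\omega$.

Suppose that $\omega=\tau_1\cdots\tau_L$ has distinct letters, and let $X_j$ be the submatrix formed by the rows in group $\tau_j$. Each $\mathbf p_\omega$ is supported on the last group of its word. Therefore $\mathbf q_\omega=\mathbf v_L$, where

$$\mathbf v_1=X_1^T\mathbf 1/\sqrt N,\qquad \mathbf v_{j+1}=\big(X_{j+1}^TX_{j+1}-\tfrac1MI\big)\mathbf v_j . \tag{5}$$

**Definition 4.1:** A random scalar or vector $Z$ is *negligible* if for every $\eta>0$ there are $c,\gamma>0$ and $N_0$ such that $\Pr[\|Z\|>\eta]\le e^{-cN}$ whenever $N\ge N_0$ and any algorithm involved has $S\le\gamma N^2$. The constants may depend on η and on fixed parameters such as $L$ and $M$. They may not depend on the partition or the algorithm. We write $Z\approx Z'$ if $Z-Z'$ is negligible.

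A sum of a fixed number of negligible terms is negligible.

**Lemma 1** *Fix $M$ and $J$. For words $\omega,\omega'$ of length at most $J$,*

$$\mathbf p_\omega\cdot\mathbf p_{\omega'}\approx M^{-|\omega|}\,1[\omega=\omega'],\qquad \mathbf q_\omega\cdot\mathbf q_{\omega'}\approx M^{-|\omega|}\,1[\omega=\omega'].$$

*In particular, taking $M=1$, each sequence in Eq. 3 is orthonormal up to negligible errors. Moreover, there are independent $\boldsymbol\xi_2,\ldots,\boldsymbol\xi_J\sim\mathcal N(0,I/N)$ with $\mathbf p_k\approx\boldsymbol\xi_k$.*

**Proof:** See Appendix A. □

## 5. Complexity Results

Section 5.1 states the theorems. The remaining subsections prove the lower bounds.

### 5.1 Main Results

In the first two theorems, $c_1>0$ is an absolute constant.

**Theorem 1** *Suppose that $a/\varepsilon$ exceeds a suitable absolute constant. There are $\gamma>0$ and an integer $r$, depending only on $a/\varepsilon$, such that each of the following holds for infinitely many $n$.*

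*(a) There is a distribution over max-margin problems with $|A|_\infty\le a$, $d=rn$ and $\mathcal Y=\{0,1\}^{4r}$ on which every algorithm with*

$$S\le\gamma d^2,\qquad T\le c_1n\sqrt{a/\varepsilon}$$

*returns an ε-accurate vector with probability at most $1/10$.*

*(b) There is a distribution over binary max-margin problems with $|A|_\infty\le a$ and $d=n/2$ on which the same conclusion holds for every oblivious algorithm with $S\le\gamma d^2$ and $T\le c_1n\sqrt{a/\varepsilon}/\log(a/\varepsilon)$.*

**Theorem 2** *Let $a\ge1000$ and $0<\varepsilon\le a^{-16}$. There is $\gamma>0$, depending only on $a$ and ε, such that the following holds for infinitely many $n$. There is a distribution over binary log-linear problems with $|A|_\infty\le a$ and $d=n/2$ on which every oblivious algorithm with*

$$S\le\gamma d^2,\qquad T\le c_1n\sqrt a\,\log(1/\varepsilon)$$

*returns an ε-accurate vector with probability at most $1/10$.*

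To separate the two losses we also need a log-linear upper bound with memory counted in bits. The next theorem, proved in Appendix E, adds rounding to standard algorithms.

**Theorem 3** *For $a>0$ and $0<\varepsilon<1$, there is an oblivious algorithm with*

$$S=O\big(d\log(2nd(1+a)/\varepsilon)\big),\qquad T=O\big(n(1+a)\log(2+a/\varepsilon)\big)$$

*that returns an ε-accurate vector with probability at least $9/10$ on every log-linear problem with $|A|_\infty\le a$.*

For example, take $a=1$ and the training sets of Theorem 1(a). With the log-linear loss, $O(n\log(1/\varepsilon))$ visits and nearly linear memory suffice. With the max-margin loss, $\Omega(n/\sqrt\varepsilon)$ visits are necessary even with $\gamma d^2$ bits.

| Loss | Order of visits | Lower bound | Known upper bound |
|---|---|---|---|
| Max-margin, structured | arbitrary | $n\sqrt{a/\varepsilon}$ | $n\sqrt{a/\varepsilon}$ |
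| Max-margin, binary | oblivious | $n\sqrt{a/\varepsilon}/\log(a/\varepsilon)$ | $n\sqrt{a/\varepsilon}$ |
| Log-linear, binary | oblivious | $n\sqrt a\log(1/\varepsilon)$ | $n\sqrt a\log(1/\varepsilon)$ |

Table 1: Numbers of visits, up to absolute constants, in the parameter ranges of Theorems 1 and 2. The upper bounds are for oblivious algorithms that store $O(d)$ real numbers and use exact arithmetic.

The upper bounds in Table 1 follow from Allen-Zhu (2018). Consider an average of $n$ convex losses plus a σ-strongly convex regularizer. His method reduces the expected error from Δ to ε in $O((n+\sqrt{n\Lambda/\sigma})\log(\Delta/\varepsilon))$ visits if the losses are Λ-smooth. It takes $O(n\log(\Delta/\varepsilon)+\rho\sqrt{n/(\sigma\varepsilon)})$ visits if they are ρ-Lipschitz. For $\mathcal L/n$ we have $\sigma=1/n$, $\Lambda=a$ and $\rho=\sqrt a$. An initial $n$ stochastic subgradient steps give $\Delta=O(a)$, as in Appendix E.

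The lower bounds rest on the following theorem, in which the algorithm visits slabs of $G$ directly.

**Theorem 4** *For every $P,\eta>0$ and integer $L\ge1$ there are $c,\gamma>0$ and integers $M,r_0$ with the following property. Fix $r$, and let $N$ be a sufficiently large multiple of $rM$. Suppose that an algorithm with at most $\gamma N^2$ bits makes at most $PN/r$ visits to slabs and outputs $\mathbf w$. If the algorithm is oblivious, or if $r\ge r_0$, then with probability at least $1-e^{-cN}$,*

$$|\mathbf w\cdot\mathbf q_L|\le\Big(\sqrt{P^L/L!}+\eta\Big)\|\mathbf w\| .$$

The idea is that an algorithm can correlate with $\mathbf q_\omega$ only by visiting the groups of ω in order. With $P$ passes' worth of visits, it can do so for at most about a fraction $P^L/L!$ of the words.

### 5.2 A Single Matrix Product

The first step shows that a short description of a matrix does not help to predict its action on an unpredictable vector. Let μ be the law of an $(N/M)\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. Write $H(X)=X^TX-I/M$.

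**Lemma 2** *For all $\eta,c'\in(0,1)$ there are $c,\gamma'>0$ such that the following holds for large $N$. Let $X$ have law μ conditioned on a set of measure at least $e^{-\gamma'N^2}$. Let the pair $(\mathbf u,\mathbf v)$ be independent of $X$, with $\|\mathbf u\|\le1$. Suppose that $\Pr[|\mathbf z\cdot\mathbf v|>\eta/36]\le e^{-c'N}$ for every fixed unit vector $\mathbf z$. Then*

$$\Pr\big[\,|\mathbf u\cdot H(X)\mathbf v|>\eta,\ \|X\|\le3,\ \|\mathbf v\|\le1\,\big]\le e^{-cN}.$$

**Proof:** See Appendix B. □

The vector $\mathbf u$ may depend on $\mathbf v$ in any way.

### 5.3 Products Visited in the Wrong Order

Consider $L$ players holding independent matrices $X_1,\ldots,X_L$ of law μ. A *protocol* has $B$ phases, and each phase is assigned in advance to at most one player. Phase $t$ produces a message $\sigma_t\in\{0,1\}^S$. This message is a function of the earlier messages and of the assigned player's matrix, if there is such a player.

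The inputs that produce given messages $\sigma_1,\ldots,\sigma_t$ form a product set. The matrices therefore remain independent when we condition on these messages.

**Lemma 3** *Fix $L$, $B$ and $M\ge2$. Suppose that there are no phases $t_1<\cdots<t_L$ with $t_j$ assigned to player $j$ for all $j$. If $\mathbf u$ is a function of the messages and $\|\mathbf u\|\le1$, then $\mathbf u\cdot\mathbf v_L\approx0$, where $\mathbf v_L$ is given by Eq. 5. The constants are uniform over protocols and functions $\mathbf u$.*

**Proof:** Put $t_0=0$. Let $t_j$ be the first phase after $t_{j-1}$ assigned to player $j$, or $B+1$ if there is none. By assumption $t_L=B+1$. Let $\Pi_j$ be the list of messages before phase $t_j$. We prove by induction on $j$ that $\mathbf u\cdot\mathbf v_j\approx0$, uniformly over functions $\mathbf u$ of $\Pi_j$ with norm at most 1.

For $j=1$, the list $\Pi_1$ is independent of $X_1$, and $\mathbf v_1\sim\mathcal N(0,I/(MN))$. The claim follows from the Gaussian tail bound.

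Assume the claim for $j$. Fix $\eta\in(0,1)$ and a function $\mathbf u$ of $\Pi_{j+1}$. The induction hypothesis lets us choose a separate unit vector for each of the finitely many values of $\Pi_j$. Hence for some $c'\in(0,1)$, when $N$ is large and $S/N^2$ is small enough,

$$\mathbf E\,\sup_{\|\mathbf z\|=1}\Pr\big[|\mathbf z\cdot\mathbf v_j|>\eta/36\ \big|\ \Pi_j\big]\le e^{-2c'N}.$$

Call a value π of $\Pi_j$ *typical* if the supremum at π is at most $e^{-c'N}$ and $\Pr[\Pi_j=\pi]\ge2^{-BS}e^{-N}$. By Markov's inequality and counting, the other values have total probability at most $e^{-c'N}+e^{-N}$.

Condition on a typical π. None of the phases $t_j,\ldots,t_{j+1}-1$ is assigned to player $j+1$. Thus both $\mathbf u$ and $\mathbf v_j$ are now functions of the other players' matrices, and the pair is independent of $X_{j+1}$. The law of $X_{j+1}$ is μ conditioned on a set of measure at least $\Pr[\Pi_j=\pi]$. This is at least $e^{-\gamma'N^2}$ if $S\le\gamma'N^2/(2B)$ and $N$ is large, so Lemma 2 applies.

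Now average over π. The events $\|X_{j+1}\|>3$ and $\|\mathbf v_j\|>1$ have exponentially small probability, the latter because $\|\mathbf v_j\|^2\approx M^{-j}$ by Lemma 1. Since $\mathbf v_{j+1}=H(X_{j+1})\mathbf v_j$, the claim holds for $j+1$. □

### 5.4 From Algorithms to Protocols

**Proof of Theorem 4:** Fix the random string. Let $\mathbf u=\mathbf w/\|\mathbf w\|$, with $\mathbf u=\mathbf 0$ if $\mathbf w=\mathbf 0$. For an integer $K$, put $B=\lceil PK\rceil+1$. Choose first $K$ and then $M\ge2$ so large that

$$\frac{L2^B}{M}+\frac{L^2}{M}+\frac{L^2B}{K^2}+\binom BLK^{-L}\le\frac{P^L}{L!}+\frac{\eta^2}4 . \tag{6}$$

For large $N$, the run can be divided into $B$ phases of at most $\lfloor m/K\rfloor$ visits each. Its *schedule* is $(R_1,\ldots,R_B)$, where $R_t$ is the set of rows read in phase $t$. Thus $|R_t|\le N/K$.

*A fixed schedule.* First fix sets $R_t$ of size at most $N/K$. Consider any procedure whose $S$-bit state after phase $t$ is a function of its previous state and the rows in $R_t$.

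The *type* of a row is the set of phases $t$ for which it lies in $R_t$. Sort the rows by type, and cut the sorted list into $M$ equal groups. Call a group *pure* if all its rows have the same type. At most $2^B$ groups are not pure. A pure group that meets $R_t$ is contained in $R_t$, so at most $M/K$ pure groups meet $R_t$.

Call a word $\tau_1\cdots\tau_L$ *bad* if at least one of the following holds:

1. Some letter is not pure.
2. Two letters are equal.
3. Two of its letters are contained in the same $R_t$.
4. There are $t_1<\cdots<t_L$ with $\tau_j\subseteq R_{t_j}$ for all $j$.

For a uniformly random word, the probabilities of these four events are at most the four terms on the left of Eq. 6, by union bounds. By Lemma 1, the squared norm of $\sum_{\omega\text{ bad}}\mathbf q_\omega$ differs negligibly from the fraction of bad words. Its norm is therefore at most $\sqrt{P^L/L!}+\eta/2$, up to a negligible error.

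Now take a word ω that is not bad, and condition on all rows outside its groups. Each $R_t$ meets at most one of these groups. The states at the ends of the phases are therefore the messages of a protocol in which player $j$ holds group $\tau_j$. Since condition 4 fails, Lemma 3 and Eq. 5 give $\mathbf u\cdot\mathbf q_\omega\approx0$. The constants do not depend on the conditioned rows, so the same holds unconditionally.

There are only $M^L$ words, and their vectors sum to $\mathbf q_L$. Hence there are $c,\gamma>0$, depending only on $P,L,\eta$, such that for large $N$ and $S\le\gamma N^2$,

$$\Pr\Big[|\mathbf u\cdot\mathbf q_L|>\sqrt{P^L/L!}+\eta\Big]\le e^{-2cN}. \tag{7}$$

An oblivious algorithm has a single schedule, so this proves the oblivious case.

*Adaptive schedules.* Each $R_t$ is a union of slabs, so at most $2^{BN/r}$ schedules are possible. For each of them, define a procedure that simulates the algorithm phase by phase. If a slab outside $R_t$ is requested in phase $t$, the procedure ends that phase in the zero state.

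Eq. 7 applies to each such procedure. On every input, the algorithm has the same output as the procedure for the schedule it actually follows. The probability of violating the bound is therefore at most $2^{BN/r}e^{-2cN}$. This is at most $e^{-cN}$ for $r\ge r_0=\lceil B/c\rceil$. □

### 5.5 Lower Bounds for the Two Losses

It remains to show that accurate solutions correlate with a late Krylov vector.

**Lemma 4** *Let $a/\varepsilon$ exceed a suitable absolute constant. For the structured training set with a fixed $r\ge\log(100D)$, put $h=10$. For the binary training set, put $h=10\log(100D)$. Let $L=\lfloor c_0^2D/(2304h)\rfloor$. With probability tending to 1 as $N\to\infty$, every ε-accurate $\mathbf w$ satisfies $|\mathbf w\cdot\mathbf q_L|>2^{1-L}\|\mathbf w\|$.*

**Proof:** See Appendix C. □

**Lemma 5** *Let $a\ge1000$ and $0<\varepsilon\le a^{-16}$. The conclusion of Lemma 4 holds for the logistic training set with $L=\lfloor\sqrt a\log(1/\varepsilon)/48\rfloor$.*

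**Proof:** See Appendix D. □

**Proof of Theorems 1 and 2:** Take $L$ from the appropriate lemma, and apply Theorem 4 with $P=L/11$ and $\eta=2^{-L}$. Since $P^L/L!\le(e/11)^L\le4^{-L}$, its conclusion gives $|\mathbf w\cdot\mathbf q_L|\le2^{1-L}\|\mathbf w\|$.

For Theorem 1(a), choose $r\ge\max\{r_0,\log(100D)\}$. This is possible because $L$ does not depend on $r$. In the other two cases $r=1$ and the algorithm is oblivious.

A visit to an example can be simulated by a visit to its slab, and $n\le2m$. So an algorithm with at most $\gamma d^2$ bits and $nL/22$ visits is ε-accurate with probability tending to zero, uniformly over algorithms. Conditioning on $\|G\|\le3$ ensures $|A|_\infty\le a$ and changes probabilities by $o(1)$. Substituting the three values of $L$ gives the three bounds. □

The same proof extends Theorems 1(b) and 2 to adaptive algorithms that fetch whole pages of $2r_0$ consecutive examples and are charged for each example fetched.

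## 6. Related Work

Faster max-margin rates than those of Collins et al. (2008) were obtained by Zhang et al. (2010) with a batch method. Accelerated incremental methods were given by Shalev-Shwartz and Zhang (2016) and Allen-Zhu (2018), and were developed for structured prediction by Pillutla et al. (2018). Karmarkar et al. (2026) recently improved on classical acceleration for hard-margin problems by learning a low-rank model of the data. Theorem 1 shows that no such improvement of the rate $n\sqrt{a/\varepsilon}$ can hold for all problem sizes in subquadratic memory.

Agarwal and Bottou (2015) and Woodworth and Srebro (2016) proved oracle lower bounds for finite sums. The rates of Woodworth and Srebro agree with Table 1, and hold for algorithms that access general convex functions through gradient and proximal oracles. Braverman et al. (2020) used random matrices to bound the number of matrix-vector products needed for regression. None of these models lets the algorithm inspect the examples freely.

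Memory lower bounds for learning from fresh samples include the parity bound of Raz (2016). For noiseless Gaussian regression in subquadratic memory, Sharan et al. (2019) proved that $\Omega(d\log\log(1/\varepsilon))$ samples are needed. They also conjectured that a polynomial dependence on the condition number is unavoidable. A recent preprint (OpenAI, 2026) gives $\Omega(d\log(1/\varepsilon))$. Theorem 2 is in the spirit of that conjecture, but concerns a finite training set and a fixed condition number. Dagan et al. (2019) proved quadratic space bounds for linear prediction in a streaming model. Marsden et al. (2022) and Blanchard (2024) proved tradeoffs between memory and oracle queries. To our knowledge, no earlier result shows that accelerated rates are optimal for general algorithms that can reread the examples.

Our model is the branching program of Borodin and Cook (1982). Their method needs the memory to be smaller than the output, whereas we allow it to be far larger. Dividing a run into phases and classifying inputs by when they are read is a standard technique (Alon and Maass, 1988; Beame et al., 2003). It isolates a very small part of the input, which by itself has little effect on an approximate solution. The new step here is to apply it to almost every term of an orthogonal decomposition of $\mathbf q_L$. This yields a polynomial dependence on the accuracy, with the correct exponent.

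Lemma 3 is a vector analogue of pointer chasing (Nisan and Wigderson, 1993). The use of many nearly orthogonal vectors in Lemma 2 is related to an argument of Marsden et al. (2022). Lemma 1 uses the Gaussian conditioning method of Bolthausen (2014).

## 7. Conclusion

For algorithms with subquadratic memory, log-linear models have a real worst-case advantage in training cost. At fixed $|A|_\infty$, their dimension-free rate is logarithmic in $1/\varepsilon$, while the max-margin rate is of order $1/\sqrt\varepsilon$. Stronger inference routines, second-order information and adaptive selection of examples cannot remove this gap.

Two questions remain. First, our proofs need $n$ and $1/\gamma$ to be at least exponential in the number of passes, and the same is true of $r$ in Theorem 1(a). It is open whether the bounds hold for problems of polynomial size. Second, we have not covered binary problems with adaptive selection of single examples. In that case there are too many schedules for the union bound of Section 5.4.

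## Appendix A. Orthogonality - Proof of Lemma 1

We reveal $G$ through products, one at a time. At stage $k=1,\ldots,J$ we first form $G^T\mathbf p_\omega$ for all words of length $k$, and then $G\mathbf q_\omega$ for all such words. Each vector being multiplied is determined by earlier products.

Let $\mathcal P$ and $\mathcal Q$ be the projections onto the spans of the $\mathbf p$'s and $\mathbf q$'s already multiplied. Given the earlier products, $(I-\mathcal P)G(I-\mathcal Q)$ has the law it would have for a fresh Gaussian matrix. This is because orthogonal linear functionals of $G$ are independent. Thus the next product has the form

$$G\mathbf q=G\mathcal Q\mathbf q+\mathcal PG(I-\mathcal Q)\mathbf q+\|(I-\mathcal Q)\mathbf q\|\,(I-\mathcal P)\boldsymbol\xi ,$$

where $\boldsymbol\xi\sim\mathcal N(0,I/N)$ is independent of the past. Its component $\mathcal P\boldsymbol\xi$ is supplied by auxiliary randomness, and is negligible because $\mathcal P$ has bounded rank. Since $\|G\|\le3$ except with exponentially small probability,

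$$\mathcal Q\mathbf q\approx\mathbf 0\quad\text{implies}\quad G\mathbf q\approx\mathcal PG\mathbf q+\|\mathbf q\|\boldsymbol\xi . \tag{8}$$

The symmetric statement holds for $G^T\mathbf p$.

We use induction over the products. The initial vectors $\mathbf p_\tau$ have exactly the claimed inner products. Suppose that the claim holds for all vectors constructed so far. Their Gram matrices are then negligibly far from fixed invertible diagonal matrices. Projections onto their spans can therefore be read off from inner products, up to negligible errors.

Consider $G^T\mathbf p_\omega$ with $|\omega|=k$. By induction $\mathcal P\mathbf p_\omega\approx\mathbf 0$. Let $\omega^-$ be ω without its last letter, and put $\mathbf q_{\omega^-}=\mathbf 0$ if $k=1$. For $1\le|\omega'|<k$, Eq. 4 gives

$$\mathbf q_{\omega'}\cdot G^T\mathbf p_\omega=\Big(\mathbf p_{\omega'}+\sum_\tau\mathbf p_{\omega'\tau}\Big)\cdot\mathbf p_\omega\approx M^{-k}\,1[\omega'=\omega^-].$$

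Hence $\mathcal QG^T\mathbf p_\omega\approx\mathbf q_{\omega^-}/M$. The symmetric form of Eq. 8 now gives $\mathbf q_\omega\approx M^{-k/2}\boldsymbol\xi$.

Next consider $G\mathbf q_\omega$ with $|\omega|=k$. Again $\mathcal Q\mathbf q_\omega\approx\mathbf 0$. For $1\le|\omega'|\le k$,

$$\mathbf p_{\omega'}\cdot G\mathbf q_\omega=\big(\mathbf q_{\omega'}+\tfrac1M\mathbf q_{(\omega')^-}\big)\cdot\mathbf q_\omega\approx M^{-k}\,1[\omega'=\omega].$$

Hence $\mathcal PG\mathbf q_\omega\approx\mathbf p_\omega$, and Eq. 8 gives $\mathbf p_{\omega\tau}\approx M^{-k/2}E_\tau\boldsymbol\xi$ for a new $\boldsymbol\xi$.

In both cases, Gaussian and chi-squared tail bounds show that the new vectors have the claimed norms and negligible inner products with earlier vectors. The vectors $\mathbf p_{\omega\tau}$ for different τ have disjoint supports. This completes the induction. For $M=1$, it also provides the vectors $\boldsymbol\xi_k$. □

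## Appendix B. A Single Matrix Product - Proof of Lemma 2

Let $k=\lfloor c'N/4\rfloor$ and $\gamma'=c'\eta^2/4000$. The unit sphere of a subspace $V$ of dimension at most $k$ has a $\frac12$-net of at most $5^k$ points. So for every fixed such $V$,

$$\Pr\big[\|\mathrm{proj}_V\mathbf v\|>\eta/18\big]\le5^ke^{-c'N}\le e^{-c'N/2}. \tag{9}$$

Say that $(\mathbf u,\mathbf v)$ *succeeds on* $X$ if $\mathbf u\cdot H(X)\mathbf v>\eta$, $\|X\|\le3$ and $\|\mathbf v\|\le1$. Let $p$ be the probability of success. It suffices to bound $p$, since the same argument applies to $-\mathbf u$. We may assume that $p\ge4e^{-c'N/2}$.

Consider the matrices on which a random pair succeeds with probability at least $p/2$. They have probability at least $p/2$ under the law of $X$, and hence μ-measure at least $(p/2)e^{-\gamma'N^2}$.

Now draw $X$ from μ itself, together with $k$ independent copies $(\mathbf u_l,\mathbf v_l)$ of the pair. Let $\mathbf v_l^\perp$ be the component of $\mathbf v_l$ orthogonal to $\mathbf v_1,\ldots,\mathbf v_{l-1}$. Let $\mathcal E$ be the event that, for every $l$, pair $l$ succeeds on $X$ and $\|\mathbf v_l-\mathbf v_l^\perp\|\le\eta/18$.

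For a matrix in the set just described, each pair meets these requirements with conditional probability at least $p/2-e^{-c'N/2}\ge p/4$, by Eq. 9. Therefore

$$\Pr[\mathcal E]\ge e^{-\gamma'N^2}(p/4)^{k+1}. \tag{10}$$

For an upper bound, fix the pairs, with all $\|\mathbf v_l\|\le1$. Put $Z=\sum_l\mathbf v_l^\perp\mathbf u_l^T$ and $f(X)=\mathrm{tr}(H(X)Z)$. The $\mathbf v_l^\perp$ are orthogonal, so $\|Z\|_F^2\le k$. On $\mathcal E$ we have $\|H(X)\|\le9$, and hence

$$f(X)=\sum_l\mathbf u_l\cdot H(X)\mathbf v_l^\perp\ge k\eta/2 .$$

Under μ, the function $f$ has mean zero and variance at most $2\|Z\|_F^2/N\le1$. Thus the set $\mathcal A=\{X:\|X\|\le3,\ f(X)\le3\}$ has measure at least $1/2$ for large $N$. For matrices of norm at most 3,

$$|f(X)-f(X')|\le6\sqrt k\,\|X-X'\|_F .$$

Once $k\eta\ge30$, every $X$ for which $\mathcal E$ holds is therefore at Frobenius distance at least $\eta\sqrt k/15$ from $\mathcal A$.

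By Gaussian concentration (Ledoux, 2001), the matrices at distance at least $t$ from a set of μ-measure at least $1/2$ have measure at most $e^{-Nt^2/2}$. So $\Pr[\mathcal E]\le\exp(-Nk\eta^2/450)$. Comparing this with Eq. 10 gives $p\le4\exp(-\eta^2N/1000)$ for large $N$. □

## Appendix C. The Max-Margin Case - Proof of Lemma 4

For $b\ge0$, checking the cases $t\ge b$, $-2b\le t\le b$ and $t\le-2b$ gives

$$\tfrac12|t-b|\le(b-t)_++(b+t/2)_+-\tfrac32b\le|t-b| .$$

Write $\mathbf w=\beta\sqrt N\,\mathbf v$ and $U=m\lambda^2/D^2$. For $\mathbf z\in\mathbb R^N$ with slabs $\mathbf z_i$, let $\|\mathbf z\|_*=m^{-1/2}\sum_i\|\mathbf z_i\|$, which is at most $\|\mathbf z\|$. By Eqs. 1 and 2, we can write $\mathcal L(\mathbf w)=\text{const}+U\Psi(\mathbf v)$, where

$$\frac{c_0}2\sqrt D\,\|\mathbf p_1-G\mathbf v\|_*+\frac{\|\mathbf v\|^2}{2D}\ \le\ \Psi(\mathbf v)\ \le\ \sqrt D\,\|\mathbf p_1-G\mathbf v\|_*+\frac{\|\mathbf v\|^2}{2D}.$$

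The choice of $D$ gives $\varepsilon n\le2\varepsilon m\le U$. All estimates below hold with probability tending to 1, simultaneously for all $\mathbf v$.

*A good solution.* Define

$$\mathbf s_k=\sum_{j=1}^k(-1)^{j-1}\mathbf p_j,\qquad \mathbf v^\circ=\sum_{j=1}^{D-1}(-1)^{j-1}\Big(1-\frac jD\Big)\mathbf q_j .$$

Eq. 3 gives $\mathbf p_1-G\mathbf v^\circ=\mathbf s_D/D$. By Lemma 1, $\|\mathbf s_D\|^2\approx D$ and $\|\mathbf v^\circ\|^2\le D/3+o(1)$. Hence $\Psi(\mathbf v^\circ)\le2$. Every ε-accurate solution therefore has $\Psi(\mathbf v)\le3$, which implies

$$\|\mathbf v\|^2\le6D,\qquad \|\mathbf p_1-G\mathbf v\|_*\le\frac6{c_0\sqrt D},\qquad \|\mathbf p_1-G\mathbf v\|\le9\sqrt D . \tag{11}$$

The last bound uses the first and $\|G\|\le3$.

*A test vector.* By Lemma 1, $\mathbf s_L\approx\mathbf p_1+\sqrt{L-1}\,\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal N(0,I/N)$. Obtain $\boldsymbol\xi'$ from $\boldsymbol\xi$ by zeroing each slab whose squared norm exceeds $h/m$. Put $\mathbf s'=\mathbf p_1+\sqrt{L-1}\,\boldsymbol\xi'$. Every slab of $\mathbf s'$ has norm at most $2\sqrt{hL/m}$.

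Let $Y\sim\chi^2_r/r$. By the law of large numbers, $\|\boldsymbol\xi-\boldsymbol\xi'\|^2$ converges in probability to

$$\mathbf E\big[Y\,1[Y>h]\big]=\Pr[\chi^2_{r+2}>rh]\le2^{(r+2)/2}e^{-rh/4}\le2e^{-rh/5}\le\frac2{(100D)^2}.$$

Here we used $h\ge10$ and $rh\ge10\log(100D)$. Since $L\le D$, we get $\|\mathbf s_L-\mathbf s'\|\le1/(36\sqrt D)$. Together with Eq. 11 and the choice of $L$, this gives

$$|\mathbf s_L\cdot(\mathbf p_1-G\mathbf v)|\le2\sqrt{hL}\cdot\frac6{c_0\sqrt D}+\frac{9\sqrt D}{36\sqrt D}\le\frac12 .$$

On the other hand, $\mathbf s_L\cdot\mathbf p_1\approx1$, and Eq. 3 gives $G^T\mathbf s_L=(-1)^{L-1}\mathbf q_L$. It follows that $|\mathbf v\cdot\mathbf q_L|\ge1/4$. Thus $\mathbf v\ne\mathbf 0$, and by Eq. 11,

$$\frac{|\mathbf w\cdot\mathbf q_L|}{\|\mathbf w\|}\ge\frac1{10\sqrt D}.$$

Since $L=\Omega(D/\log D)$, this exceeds $2^{1-L}$ once $D$ is larger than an absolute constant. □

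## Appendix D. The Log-Linear Case - Proof of Lemma 5

Row $i$ contributes the loss $\phi(\lambda G_i\mathbf w)$, where

$$\phi(z)=\log(1+e^{-z})+\log(1+e^{(1-\delta)z}).$$

We have $\phi'(0)=-\delta/2$ and $\alpha=\phi''(0)\in[\frac14,\frac12]$. Also $0\le\phi''\le\alpha$ and $|\phi'''|\le\frac15$. Hence $\psi(z)=\phi'(z)+\delta/2-\alpha z$ is $\frac12$-Lipschitz, and $|\psi(z)|\le z^2/10$. With $\kappa=\alpha\lambda^2\in[a/36,a/18]$, and with ψ applied coordinatewise,

$$\nabla\mathcal L(\mathbf w)=(I+\kappa G^TG)\mathbf w-\tfrac12\lambda\delta\sqrt N\,\mathbf q_1+\lambda G^T\psi(\lambda G\mathbf w). \tag{12}$$

Let $\rho\in(0,1)$ solve $\kappa(1-\rho)^2=\rho$. Then $\rho\ge\frac12$, and

$$\log(1/\rho)\le(1-\rho)/\sqrt\rho=\kappa^{-1/2}\le6/\sqrt a .$$

In particular $\rho^L\ge\delta^{1/2}$. Fix $J>L$ with $\rho^J\le\delta$, and define

$$\mathbf v^\circ=\sum_{k=1}^J(-\rho)^{k-1}\mathbf q_k,\qquad \theta=\frac{\delta\rho}{2\alpha\lambda},\qquad \mathbf w^\circ=\theta\sqrt N\,\mathbf v^\circ .$$

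We show that $\mathbf w^\circ$ is nearly stationary. As before, all estimates hold with probability tending to 1.

Eq. 3 gives $G^TG\mathbf q_k=\mathbf q_{k-1}+2\mathbf q_k+\mathbf q_{k+1}$, and therefore

$$(I+\kappa G^TG)\mathbf v^\circ=\frac\kappa\rho\,\mathbf q_1+\kappa(-\rho)^{J-1}(\mathbf q_{J+1}+\rho\,\mathbf q_J).$$

So at $\mathbf w^\circ$ the first two terms of Eq. 12 have a sum of norm at most $\lambda\delta\rho^J\sqrt N\le\lambda\delta^2\sqrt N$.

Next, $G\mathbf v^\circ$ equals $\mathbf p_1$ plus a combination of $\mathbf p_2,\ldots,\mathbf p_{J+1}$ whose coefficients have absolute values summing to 1. By Lemma 1, $\sqrt N\,G\mathbf v^\circ$ is within $o(\sqrt N)$ of a vector with independent $\mathcal N(1,\sigma^2)$ entries, for some $\sigma\le1$. These entries have fourth moment at most 10. Since $\lambda\theta\le2\delta$, the two properties of ψ give

$$\|\psi(\lambda G\mathbf w^\circ)\|\le\big(0.4\sqrt{10}\,\delta^2+o(1)\big)\sqrt N\le\tfrac43\delta^2\sqrt N .$$

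Hence $\|\nabla\mathcal L(\mathbf w^\circ)\|\le5\lambda\delta^2\sqrt N$.

The objective is 1-strongly convex. Its minimizer is therefore within $5\lambda\delta^2\sqrt N$ of $\mathbf w^\circ$, and within $\sqrt{2\varepsilon n}=2\delta^2\sqrt N$ of any ε-accurate $\mathbf w$. Write $\mathbf w=\theta\sqrt N\,\mathbf v$. Using $\lambda\ge1$ and $a\le\delta^{-1/4}$,

$$\|\mathbf v-\mathbf v^\circ\|\le7\lambda\delta^2/\theta\le14\lambda^2\delta\le2\delta^{3/4}.$$

Lemma 1 gives $|\mathbf v^\circ\cdot\mathbf q_L|\approx\rho^{L-1}\ge\delta^{1/2}$ and $\|\mathbf v^\circ\|^2\le(1-\rho)^{-1}+o(1)\le\sqrt a$. Consequently $|\mathbf v\cdot\mathbf q_L|\ge\delta^{1/2}/2$ and $\|\mathbf v\|\le a/2$. Thus

$$\frac{|\mathbf w\cdot\mathbf q_L|}{\|\mathbf w\|}\ge\delta^{3/4}.$$

Finally, $a\ge1000$ gives $L\ge2.6\log(1/\delta)-1$, so $2^{1-L}\le4\delta^{1.8}<\delta^{3/4}$. □

## Appendix E. Log-Linear Training in Finite Precision - Proof of Theorem 3

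Write $\mathcal L$ as the average of the functions $F_i(\mathbf w)=n\ell_i(\mathbf w)+\frac12\|\mathbf w\|^2$. Each is 1-strongly convex and Λ-smooth, with $\Lambda=1+na$. The minimizer $\mathbf w^*$ lies in the ball of radius $R=n\sqrt a$, and $\|\nabla F_i\|\le2R$ on this ball. Let $\Delta(\mathbf w)=\mathcal L(\mathbf w)-\mathcal L(\mathbf w^*)$.

Every step below has the form $\mathbf w-\eta\mathbf v$, followed by projection onto the ball and rounding toward zero on a grid. Full gradients are accumulated on the same grid. Put $\zeta=\varepsilon/(280(1+a))$. A grid spacing of $\zeta/\mathrm{poly}(n,d,1+a)$ ensures that the stored iterate $\mathbf w'$ satisfies

$$\|\mathbf w'-\mathbf w^*\|^2\le\|\mathbf w-\eta\mathbf v-\mathbf w^*\|^2+\zeta ,$$

where $\mathbf v$ is the exact direction. Only a constant number of vectors is stored, which gives the memory bound.

First take $n$ stochastic gradient steps from $\mathbf w_0=\mathbf 0$ with $\eta_t=2/(t+1)$, following Lacoste-Julien et al. (2012). Strong convexity gives

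$$\mathbf E\|\mathbf w_t-\mathbf w^*\|^2\le(1-\eta_t)\,\mathbf E\|\mathbf w_{t-1}-\mathbf w^*\|^2-2\eta_t\,\mathbf E\Delta(\mathbf w_{t-1})+4\eta_t^2R^2+\zeta .$$

Multiply by $t(t+1)/4$ and sum over $t$. If $\tilde{\mathbf w}=\mathbf w_{t-1}$ for an index $t$ drawn with probability proportional to $t$, then $\mathbf E\Delta(\tilde{\mathbf w})\le8na+n\zeta$.

Now run epochs of the method of Johnson and Zhang (2013). An epoch computes $\nabla\mathcal L(\tilde{\mathbf w})$ in one pass. It then takes $\lceil50\Lambda\rceil$ steps from $\tilde{\mathbf w}$, with $\eta=1/(10\Lambda)$, uniformly random indices $i$, and

$$\mathbf v=\nabla F_i(\mathbf w)-\nabla F_i(\tilde{\mathbf w})+\nabla\mathcal L(\tilde{\mathbf w}).$$

Their bound $\mathbf E\|\mathbf v\|^2\le4\Lambda(\Delta(\mathbf w)+\Delta(\tilde{\mathbf w}))$, valid for convex Λ-smooth $F_i$, gives

$$\mathbf E\|\mathbf w'-\mathbf w^*\|^2\le\|\mathbf w-\mathbf w^*\|^2-1.6\,\eta\Delta(\mathbf w)+0.4\,\eta\Delta(\tilde{\mathbf w})+\zeta .$$

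Sum over the epoch and use $\|\tilde{\mathbf w}-\mathbf w^*\|^2\le2\Delta(\tilde{\mathbf w})$. Let the next $\tilde{\mathbf w}$ be the starting point of a uniformly random step. Its expected error is at most $\frac12\Delta(\tilde{\mathbf w})+7\Lambda\zeta$.

After $O(\log(2+a/\varepsilon))$ epochs the expected error is at most $\varepsilon n/10$. Markov's inequality completes the proof. □
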